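# Multipliers and Dimension in Critical Point Theory for Continuous Vector Valued Functions

Claude

*Autonomous unpublished manuscript*

For a smooth function from $\mathbb R^n$ to $\mathbb R^m$, with the standard order, a point is Pareto critical exactly when it is critical for a convex combination of at most $n+1$ components. We ask whether this persists, up to a passage to the limit, for continuous functions and the weak slope. We prove that it does for $n\le3$, as an equality of slopes. For $n\ge8$ and $m\ge2$, we construct a critical point near which every convex combination and every proper subfamily of the components has slope at least one. On complete manifolds of any finite dimension, the conclusion still holds at local weak Pareto minima and, under the Palais–Smale condition, at one of the critical points given by the Mountain pass theorem.

*Keywords:* Vector optimization, weak slope, multipliers, Helly's theorem

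*2020 Mathematics Subject Classification:* 58E05, 49J52, 90C29

## 1. Introduction

In Smale's theory [14], a point is Pareto critical for a $C^1$ function $f:\mathbb R^n\to\mathbb R^m$ if no direction decreases all the components to first order. By separation, this means that a convex combination of the gradients vanishes, and by Carathéodory's theorem $n+1$ gradients suffice. One can therefore pass to scalar functions, and one can discard all but a few components. The second reduction is developed for smooth functions by Gebken, Peitz and Dellnitz [8]. For minima under convexity assumptions, it goes back to Ward [15] and to Ehrgott and Nickel [7]. Locally Lipschitz functions were treated by Malivert [12] through generalized gradients.

Degiovanni, Lucchetti and Ribarska [5] defined a weak slope $|df|$ for continuous vector valued functions on metric spaces, and obtained critical points by min–max methods. Lucchetti, Revalski and Théra [11] then localized these points. In this theory a point is critical when no local deformation decreases all the components at a linear rate. There are no gradients to separate, and it is natural to ask whether the two reductions survive.

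We show that the answer depends on the dimension of the domain. If $n\le3$, every continuous $f:\mathbb R^n\to\mathbb R^m$ satisfies

$$|df|(x)=\sup_{\delta>0}\ \inf_{|\xi-x|<\delta}\ \inf_\lambda\ |d(\lambda\cdot f)|(\xi),\tag{1}$$

where $\lambda$ ranges over the convex weights with at most $n+1$ nonzero entries (Theorem 5.1). If $n\ge8$, both reductions fail. For each $m\ge2$, there is a continuous function with a critical point that is detected by no convex combination and by no proper subfamily of the components (Theorem 6.1). We do not settle the dimensions $4\le n\le7$.

In every dimension, however, the right-hand side of (1) vanishes at local weak Pareto minima. Under the Palais–Smale condition, it also vanishes at some point in the region where the Mountain pass theorem of [5] locates a critical point (Section 4).

The reason is that both reductions always hold in homology, and the only remaining obstruction is a local fundamental group. In $\mathbb R^3$ this obstruction disappears, because the relevant level sets turn out to be surfaces.

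Several tools are borrowed. Testing regularity by relative homology is the point of view of Kashiwara and Schapira [10]. The incidence sets of Section 3 are familiar from the study of quadratic inequalities [1], and the Mayer–Vietoris argument is that of Helly's topological theorem [9]. Section 5 uses Wilder's recognition of surfaces [16] and a disc-cutting argument customary in the theory of tame surfaces [2]. The counterexample uses Mazur's manifold [13].

After the definitions of Section 2, we prove a homological deformation lemma in Section 3 and apply it to min–max theory in Section 4. Formula (1) is proved in Section 5, and the counterexample occupies Section 6. Other order cones are discussed in Section 7.

## 2. Preliminaries

Let $(X,d)$ be a metric space, with open balls $\mathrm B_r(x)$, and let $f:X\to\mathbb R^m$ be continuous. Until Section 7 we take $P=\mathbb R^m_+$, $e=(1,\dots,1)$ and, in the notation of [5], $P_0=e+P$. We write $y\le y'$ if $y'-y\in P$. A set $B\subset\mathbb R^m$ is *invariant* if $B=B-P$. For nonempty $J\subset\{1,\dots,m\}$, we put $f_J=(f_i)_{i\in J}$.

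**Definition 2.1** ([5]). The *weak slope* $|df|(x)$ is the supremum of the $\sigma\ge0$ for which there are $\delta>0$ and a continuous $\mathcal H:\mathrm B_\delta(x)\times[0,\delta]\to X$ with
$$d(\mathcal H(\xi,t),\xi)\le t,\qquad f(\mathcal H(\xi,t))\le f(\xi)-\sigma te.$$
The point $x$ is *critical* if $|df|(x)=0$.

**Definition 2.2.** Let $\Sigma=\{\lambda\in P:\lambda\cdot e=1\}$, and let $\Sigma_k$ consist of the $\lambda\in\Sigma$ with at most $k$ nonzero entries. We set
$$\mu_kf(x)=\sup_{\delta>0}\ \inf\{|d(\lambda\cdot f)|(\xi):\ \xi\in\mathrm B_\delta(x),\ \lambda\in\Sigma_k\}.$$

Thus $\mu_kf(x)=0$ means that $|d(\lambda_j\cdot f)|(x_j)\to0$ for some $x_j\to x$ and $\lambda_j\in\Sigma_k$. All these slopes are lower semicontinuous. A deformation for $f_J$ also serves for each convex combination of its components, so
$$|df|(x)\le\min_{|J|\le k}|df_J|(x)\le\mu_kf(x).\tag{2}$$

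We need the scalar case of [5, Theorem 3.2].

**Theorem 2.3.** *Let $X$ be complete, $g:X\to\mathbb R$ continuous, $S$ closed and $W\supset S$ open. If $|dg|>\sigma>0$ on $S$, there is a continuous $\eta:X\times[0,+\infty[\to X$ such that:*

(i) $d(\eta(x,t),x)\le t$, *and* $\eta(x,t)=x$ *for* $x\notin W$;

(ii) $g(\eta(x,t))\le g(x)-\sigma d(\eta(x,t),x)$;

(iii) $g(\eta(x,t))\le g(x)-\sigma t$ *whenever* $\eta(x,[0,t])\subset S$.

To bound a slope from below, approximate deformations are enough.

**Lemma 2.4.** *Let $\delta,\sigma>0$. Suppose that for every $\varepsilon>0$ there is a continuous $\mathcal H:\mathrm B_{2\delta}(x)\times[0,\delta]\to X$ with*
$$d(\mathcal H(\xi,t),\xi)\le t,\qquad f(\mathcal H(\xi,t))\le f(\xi)-(\sigma t-\varepsilon)e.\tag{3}$$
*Then $|df|(x)\ge\sigma$.*

*Proof.* Fix $0<\gamma<\sigma/2$, put $t_j=2^{-j}\delta$, and let $\mathcal H_j$ correspond to $\varepsilon=\gamma t_{j+1}$. For $\xi\in\mathrm B_\delta(x)$ and $t=\theta t_j+(1-\theta)t_{j+1}$ with $\theta\in[0,1]$, set
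$$\mathcal H(\xi,t)=\mathcal H_{j+1}\big(\mathcal H_j(\xi,\theta t),(1-\theta)t\big),\qquad \mathcal H(\xi,0)=\xi.$$
The definitions agree at each $t_j$, and $d(\mathcal H(\xi,t),\xi)\le t$. Hence $\mathcal H$ is continuous. It satisfies Definition 2.1 with rate $\sigma-2\gamma$. □

**Remark 2.5.** Let $X$ be a finite dimensional normed space and $Z\subset X$. Suppose that, for arbitrarily small $s>0$, there is a continuous $T:Z\cap\mathrm B_{3\delta}(x)\to Z$ with
$$\|T\xi-\xi\|\le s,\qquad f(T\xi)\le f(\xi)-\sigma se.$$
For $\xi\in Z\cap\mathrm B_{2\delta}(x)$, let $\mathcal H(\xi,\cdot)$ follow the polygon $\xi,T\xi,T^2\xi,\dots$, spending time $s$ on each side. Since $f$ is uniformly continuous on bounded sets, (3) holds for these $\xi$, with $\varepsilon\to0$ as $s\to0$.

Homology is singular, with integer coefficients unless otherwise indicated. A pair $(U,V)$ is *acyclic* if $H_*(U,V)=0$. We use excision in the following form. If $U\setminus V$ is contained in a closed set $N$, and $O$ is a neighborhood of $N$, then $H_*(U\cap O,V\cap O)\cong H_*(U,V)$.

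## 3. A Homological Deformation Lemma

Here and in Section 4, $X$ is a complete metric space which is a topological $n$-manifold, possibly with boundary. For open sets $V\subset U\subset X$ we have
$$H_q(U,V)=0\quad\text{for }q>n.\tag{4}$$
See [6, VIII.3]; removing the boundary of $X$ does not change the homology of its open subsets.

**Lemma 3.1.** *Let $(U_i,V_i)$, $1\le i\le j$, be pairs of open sets. If the intersection of each nonempty proper subfamily is acyclic, then for every $q\in\mathbb Z$*
$$H_q\Big(\bigcap U_i,\bigcap V_i\Big)\cong H_{q+j-1}\Big(\bigcup U_i,\bigcup V_i\Big).$$

*Proof.* We use induction on $j$, the case $j=1$ being trivial. The last pair is acyclic, and so is the union of the first $j-1$ pairs, by the inductive hypothesis. The relative Mayer–Vietoris sequence identifies the right-hand side with
$$H_{q+j-2}\Big(\bigcup_{i<j}(U_i\cap U_j),\bigcup_{i<j}(V_i\cap V_j)\Big).$$
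Apply the inductive hypothesis to these $j-1$ pairs. □

For $h:X\to\mathbb R$ and $B\subset\mathbb R^m$, put
$$U_h(B)=\{x\in X:\ f(x)-h(x)e\in B\}.$$

**Theorem 3.2.** *Let $h\le h'$ be Lipschitz functions on $X$, with constants less than $\sigma$. Assume that $N=\operatorname{supp}(h'-h)$ is compact and that $\mu_{n+1}f>\sigma$ on $N$. Then*
$$\big(U_{h'}(B)\cap O,\ U_h(B)\cap O\big)$$
*is acyclic for every open invariant set $B$ and every neighborhood $O$ of $N$.*

*Proof.* By excision, we may take $O=X$. Let $\sigma'<\sigma$ be a Lipschitz constant for both functions, and write $N_r=\{d(\cdot,N)\le r\}$. Choose $\varrho>0$ so that $N_{3\varrho}$ is compact and $\mu_{n+1}f>\sigma$ on it.

We first treat an orthant $B=y-\operatorname{int}P$. After a translation of $f$, we may assume $y=0$. Set $U_i=\{f_i<h'\}$ and $V_i=\{f_i<h\}$.

*Step 1. If $|J|\le n+1$, the pair $(\bigcup_JU_i,\bigcup_JV_i)$ is acyclic.*

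Let $\Delta$ be the face of $\Sigma$ corresponding to $J$. On $\Delta\times X$ define
$$G'(\lambda,x)=\lambda\cdot f(x)-h'(x),\qquad G(\lambda,x)=\lambda\cdot f(x)-h(x).$$
The projection of $\{G'<0\}$ onto $\bigcup_JU_i$ has convex fibers, and a partition of unity subordinate to $(U_i)_{i\in J}$ provides a section. It is therefore a homotopy equivalence. The same holds for the projection of $\{G<0\}$ onto $\bigcup_JV_i$. So it suffices to show that $(\{G'<0\},\{G<0\})$ is acyclic.

Let $\zeta$ be a relative cycle. There is $\gamma>0$ with $G'<-\gamma$ on the support of $\zeta$ and $G<-\gamma$ on that of $\partial\zeta$. Choose an integer $p$ and then $\varepsilon>0$ with
$$p(\sigma-\sigma')\varrho>\max(h'-h),\qquad p\varepsilon<\gamma.$$

Take a triangulation of $\Delta$, with ordered vertices $\lambda_a$ and barycentric coordinates $\theta_a$. Apply Theorem 2.3 to $\lambda_a\cdot f$, with $S=N_\varrho$ and $W=\{d(\cdot,N)<2\varrho\}$, obtaining $\eta_a$. For $0\le t\le\varrho$, deform $(\lambda,x)$ by keeping $\lambda$ fixed and applying to $x$, in order, the maps $\eta_a(\cdot,\theta_a(\lambda)t)$. This deformation is continuous.

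At most $n+1$ of these maps act for a positive time. A point that moves stays in $N_{3\varrho}$, where $f$ is bounded. If the triangulation is fine enough, replacing each active $\lambda_a$ by $\lambda$ in (ii) and (iii) thus produces a total error of at most $\varepsilon$. Consequently:

- neither $G$ nor $G'$ increases by more than $\varepsilon$;
- if $x\in N$, then at time $\varrho$ the function $G$ has decreased by at least $(\sigma-\sigma')\varrho-\varepsilon$.

Perform the deformation $p$ times. Throughout, $\zeta$ stays in $\{G'<0\}$ and $\partial\zeta$ stays in $\{G<0\}$.

Follow a point of the support of $\zeta$. If its $X$-coordinate is outside $N$ at the start of some round, then $G=G'$ at that moment, and the final value of $G$ is less than $-\gamma+p\varepsilon<0$. Otherwise the final value is less than
$$-\gamma+\max(h'-h)-p(\sigma-\sigma')\varrho+p\varepsilon<0.$$
Hence $\zeta$ has been deformed into $\{G<0\}$, and its class is zero.

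*Step 2. For every $J$, the pair $(\bigcap_JU_i,\bigcap_JV_i)$ is acyclic.*

By induction on $|J|$ and Lemma 3.1, its homology in degree $q\ge0$ is that of the union in degree $q+|J|-1$. This vanishes by Step 1 if $|J|\le n+1$, and by (4) otherwise. Taking $J=\{1,\dots,m\}$ proves the theorem for orthants.

*Step 3. General $B$.*

The operations $U_h$ and $U_{h'}$ commute with unions and intersections, and two orthants intersect in an orthant. The result for finite unions of orthants follows by induction from the Mayer–Vietoris sequence. Every open invariant set is a union of open orthants, and cycles have compact support. This completes the proof. □

## 4. Pareto Minima and the Mountain Pass Theorem

We now draw the consequences that hold in every dimension. Recall that $x$ is a *local weak Pareto minimum* if no $\xi$ near $x$ satisfies $f(\xi)\in f(x)-\operatorname{int}P$.

**Proposition 4.1.** *At a local weak Pareto minimum $x$, one has $\mu_{n+1}f(x)=0$.*

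*Proof.* Suppose $\mu_{n+1}f(x)>2\sigma>0$. For small $t>0$, Theorem 3.2 applies, with $2\sigma$ in place of $\sigma$, to
$$h=-2t,\quad h'=-\min\{\sigma d(\cdot,x),2t\},\quad B=f(x)+te-\operatorname{int}P,\quad O=\mathrm B_{3t/\sigma}(x).$$
Since $x\in U_{h'}(B)\cap O$, the set $U_h(B)\cap O$ is nonempty. Its points satisfy $f(\xi)\le f(x)-te$, a contradiction. □

Let $F$ be a closed invariant set and $A$ a nonempty open invariant set. Condition $(PS)_{AF}$ of [5] requires every sequence in $f^{-1}(F\setminus A)$ along which $|df|\to0$ to have a cluster point.

**Theorem 4.2.** *Suppose that a nonzero class in $H_q(X,f^{-1}(A))$ is represented by a relative cycle supported in $f^{-1}(F)$. Then*
$$\inf\{\mu_{n+1}f(x):\ f(x)\in F\setminus A\}=0.$$
*If $(PS)_{AF}$ holds, the infimum is attained.*

*Proof.* Call the class $a$, and put $X_A=f^{-1}(A)$ and $S=f^{-1}(F\setminus A)$. Suppose that $\mu_{n+1}f>2\sigma>0$ on $S$.

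Since $a\ne0$, we have $A\neq\mathbb R^m$. Hence $\varphi(y)=\inf\{s:y-se\in A\}$ is finite. It is nondecreasing and satisfies $\varphi(y+se)=\varphi(y)+s$, so it is continuous. It is nonnegative outside $A$.

Let $\mathcal K$ be the family of compact sets $K\subset S$ such that, for every open $O\supset K$, the class $a$ has a representative supported in $O\cup X_A$. This family is nonempty by hypothesis, and its members are nonempty because $a\ne0$. Put $\Phi(K)=\max_K\varphi\circ f\ge0$, and define a preorder by
$$K'\preceq K\iff\sup_{K'}d(\cdot,K)\le\frac4\sigma\big(\Phi(K)-\Phi(K')\big).$$

If $(K_j)$ is decreasing, then $\Phi(K_j)$ converges, so $\bigcup_jK_j$ is totally bounded. By completeness, $K_\infty=\bigcap_j\operatorname{cl}\bigcup_{i\ge j}K_i$ is compact, and each of its neighborhoods contains some $K_j$. Thus $K_\infty\in\mathcal K$. Also $\Phi(K_\infty)\le\lim\Phi(K_j)$, which gives $K_\infty\preceq K_j$ for all $j$.

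Every decreasing sequence therefore has a lower bound. Since $\Phi$ is monotone and bounded below, the Brezis–Browder principle [4] gives $K\in\mathcal K$ such that $K'\preceq K$ implies $\Phi(K')=\Phi(K)$.

For small $t>0$, set
$$O'=\{d(\cdot,K)<t/\sigma\},\qquad O=\{d(\cdot,K)<4t/\sigma\},$$
$$h=-2t,\qquad h'=-\min\{\sigma d(\cdot,O'),2t\},\qquad B=A\cup\big(f(K)+te-\operatorname{int}P\big).$$
By excision, $a$ has a representative supported in $O'\cap f^{-1}(B)$. Since $h'=0$ on $O'$, it is a cycle of the pair
$$\big(U_{h'}(B)\cap O,\ U_{h'}(A)\cap O\big)\subset(X,X_A).$$
Apply Theorem 3.2 to both $B$ and $A$. By the five lemma, $a$ is represented by a cycle $\zeta$ supported in $U_h(B)\cap O$.

On the compact set $K'=\operatorname{supp}\zeta\setminus X_A$, the values of $f$ lie in $f(K)-te-P\subset F$. Hence $K'\in\mathcal K$ and $\Phi(K')\le\Phi(K)-t$. As $K'\subset O$, we have $K'\preceq K$, a contradiction.

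The last assertion follows from (2) and lower semicontinuity. □

**Corollary 4.3.** *Suppose that two points of $f^{-1}(A)$ are joined by a path in $f^{-1}(F)$, but by no path in $f^{-1}(A)$. If $(PS)_{AF}$ holds, there is $x$ with $f(x)\in F\setminus A$ and $\mu_{n+1}f(x)=0$. In particular, $x$ is critical for some $f_J$ with $|J|\le n+1$.*

*Proof.* The path is a relative cycle whose boundary is nonzero in $H_0(f^{-1}(A))$. □

## 5. The Multiplier Rule in Dimension at Most Three

In this section $X=\mathbb R^n$, with $n\le3$. Our goal is the following result.

**Theorem 5.1.** *Let $n\le3$ and let $f:\mathbb R^n\to\mathbb R^m$ be continuous. Then, at every point $x$,*
$$|df|(x)=\min_{|J|\le n+1}|df_J|(x)=\mu_{n+1}f(x).$$

For the next three lemmas, fix an open ball $\Omega$ on which $\mu_{n+1}f>\sigma>0$. Fix also $y\in\mathbb R^m$, and put $g=\max_i(f_i-y_i)$.

We call $(h,h')$ *admissible* if $h\le h'$, both functions have Lipschitz constants less than $\sigma$, and $\operatorname{supp}(h'-h)$ is a compact subset of $\Omega$. By Theorem 3.2, the pair $(\{g<h'\},\{g<h\})$ is then acyclic.

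**Lemma 5.2.** *If $(h,h')$ is admissible, then $(\{g>h\},\{g>h'\})$ is also acyclic.*

*Proof.* Let $D$ be a closed ball containing $\operatorname{supp}(h'-h)$ in its interior. Put $E'=\{g\le h'\}\cap D$ and $E=\{g\le h\}\cap D$. The pairs
$$(\{g<h'+\varepsilon\}\cap D,\ \{g<h+\varepsilon\}\cap D)$$
are acyclic, and they form a basis of neighborhoods of $(E',E)$ in $D$. So the Čech cohomology of $(E',E)$ vanishes. By Alexander duality [6, VIII.7], the pair $(\mathbb R^n\setminus E,\mathbb R^n\setminus E')$ is acyclic. Excision gives the assertion. □

The restriction on $n$ enters through the next lemma.

**Lemma 5.3.** *Let $N\subset\Omega$ be compact, $0<\sigma'<\sigma$ and $R>0$. There is $r>0$ such that, for every $x\in N$ and every $\sigma'$-Lipschitz function $h$, each loop in $\{g<h\}\cap\mathrm B_r(x)$ is null-homotopic in $\{g<h\}\cap\mathrm B_R(x)$.*

*Proof.* We may assume $R<\operatorname{dist}(N,\partial\Omega)$. All balls are centered at $x$. Write $L=\{g=h\}$.

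*Step 1. Local homology.* Let $\psi=\frac12(\sigma-\sigma')(R/2-|\cdot-x|)^+$. By uniform continuity, there is $r=r(R)<R/4$, independent of $x$ and $h$, such that the oscillation of $g-h$ on $\mathrm B_r$ is less than $\inf_{\mathrm B_r}\psi$.

If $\mathrm B_r$ meets $\{g\le h\}$, then $\mathrm B_r\subset\{g<h+\psi\}$. In that case the inclusion
$$(\mathrm B_r,\mathrm B_r\cap\{g<h\})\longrightarrow(\mathrm B_R,\mathrm B_R\cap\{g<h\})\tag{5}$$
factors through the acyclic pair $(\mathrm B_R\cap\{g<h+\psi\},\mathrm B_R\cap\{g<h\})$. It therefore induces zero in homology and cohomology, with any coefficients. By Lemma 5.2, the same holds with the inequalities reversed. In particular, in all cases,
$$H_1(\mathrm B_r\setminus L;\mathbb Z_2)\to H_1(\mathrm B_R\setminus L;\mathbb Z_2)\quad\text{is zero}.\tag{6}$$

*Step 2. A fact about surfaces.* Let $S_1$ be an open subset of a surface $S_2$. Suppose that $H_1(S_1;\mathbb Z_2)\to H_1(S_2;\mathbb Z_2)$ is zero and that the mod 2 intersection form of $S_2$ vanishes. Then every loop in $S_1$ is null-homotopic in $S_2$.

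Indeed, a simple closed curve in $S_1$ bounds a compact connected subsurface of $S_2$. This subsurface has neither handles nor cross-caps, so it is a disc. Simple closed curves normally generate the fundamental group of each component of $S_1$, and the claim follows.

Together with (6), this proves the lemma for $n=2$. The case $n=1$ is trivial. From now on $n=3$.

*Step 3. The set $L\cap\Omega$ is a surface.* Apply Step 1 at any $x\in L\cap\Omega$. By (5) and its counterpart for $\{g>h\}$, the group $\varinjlim_{r\to0}H^q(\mathrm B_r\setminus L)$ vanishes for $q>0$. For $q=0$ it is freely generated by the indicator functions of $\{g<h\}$ and $\{g>h\}$.

For Borel–Moore homology, duality gives
$$H_q^{BM}(L\cap\mathrm B_r)\cong H^{3-q}(\mathrm B_r,\mathrm B_r\setminus L).$$
Hence the local homology sheaf of $L\cap\Omega$ is the constant sheaf $\mathbb Z$ in degree $2$, and is zero in the other degrees. This locally compact, finite dimensional space is thus a homology $2$-manifold. Every second countable homology $2$-manifold is a topological surface ([16]; see [3, Theorem V.16.32]).

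*Step 4. Small loops in $L$.* For open balls $D\subset\Omega$, Poincaré and Alexander duality give isomorphisms, with $\mathbb Z_2$ coefficients,
$$H_1(L\cap D)\cong H^1_c(L\cap D)\cong H_2(D,D\setminus L)\cong H_1(D\setminus L).$$
They commute with inclusions of balls. Put $r_2=r(R)$ and $r_1=r(r_2)$. By (6), both inclusions
$$L\cap\mathrm B_{r_1}\subset L\cap\mathrm B_{r_2}\subset L\cap\mathrm B_R$$
induce zero on $H_1(\,\cdot\,;\mathbb Z_2)$. The intersection form of the middle surface can be computed in the last one, so it vanishes. By Step 2, every loop in $L\cap\mathrm B_{r_1}$ is null-homotopic in $L\cap\mathrm B_R$.

*Step 5. Small loops in $\{g<h\}$.* Let $\gamma$ be a loop in $W=\{g<h\}\cap\mathrm B_{r_1}$. Choose $\varepsilon>0$ with $g<h-\varepsilon$ on $\gamma$, and put $L'=\{g=h-\varepsilon\}$.

The surface $L'\cap\mathrm B_{r_1}$ is an absolute neighborhood retract, closed in $W$. It therefore has an open neighborhood $V\subset W$ that can be deformed into it within $W$. By Step 4, applied to $h-\varepsilon$, all loops in $V$ are null-homotopic in $\{g<h\}\cap\mathrm B_R$.

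Extend $\gamma$ to a map $\phi$ of the disc into $\mathrm B_{r_1}$. Choose a compact subsurface $M$ of the open disc with
$$\phi^{-1}(L')\subset\operatorname{int}M\subset M\subset\phi^{-1}(V).$$
Remove $\operatorname{int}M$ from the disc, and keep the component containing the boundary circle. This is a disc with finitely many holes. It is mapped into $\{g<h-\varepsilon\}$, and the boundaries of its holes are mapped into $V$. Filling the holes contracts $\gamma$ in $\{g<h\}\cap\mathrm B_R$. Thus $r_1$ has the required property. □

**Lemma 5.4.** *If $(h,h')$ is admissible and $O$ is an open neighborhood of $N=\operatorname{supp}(h'-h)$, the inclusion of $V=\{g<h\}\cap O$ in $U=\{g<h'\}\cap O$ is a weak homotopy equivalence.*

*Proof.* Choose $\sigma'<\sigma$ larger than both Lipschitz constants. Choose $R$ with $\mathrm B_R(x)\subset O$ for all $x\in N$, and take $r<R$ from Lemma 5.3.

Write $h'-h=\theta_1+\dots+\theta_p$, where each $\theta_a\ge0$ is Lipschitz and has compact support in a ball of radius $r$ centered in $N$. Pass from $h$ to $h'$ by adding $\theta_1/M,\dots,\theta_p/M$ in turn, and repeating this $M$ times. For large $M$, all the intermediate functions are $\sigma'$-Lipschitz. We may therefore assume that $h,h'$ are $\sigma'$-Lipschitz and that $h'-h$ is supported in one such ball $D$.

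Now $U=V\cup(U\cap D)$. Both $(U,V)$ and $(U\cap D,V\cap D)$ are acyclic, so both inclusions are bijective on components.

By Lemma 5.3, every covering of $V$ is trivial over each component of $V\cap D$. It thus extends over the corresponding components of $U\cap D$, giving a covering of $U$. Applied to universal coverings, this shows that $V\to U$ is injective on fundamental groups.

Let $\widetilde U$ be the universal covering of a component of $U$, and let $\widetilde V$ be the preimage of $V$. Again by Lemma 5.3, this covering is trivial over the components of $U\cap D$. Excision gives $H_*(\widetilde U,\widetilde V)=0$. In particular $\widetilde V$ is connected, so the map on fundamental groups is also surjective. By injectivity, $\widetilde V$ is simply connected. Whitehead's theorem now applies to $\widetilde V\to\widetilde U$. □

*Proof of Theorem 5.1.* Let $0<\sigma'<\sigma<\mu_{n+1}f(x)$. By (2), it suffices to prove $|df|(x)\ge\sigma'$.

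Take a ball $\Omega$ about $x$ on which $\mu_{n+1}f>\sigma$, and a closed cube $\Pi\subset\Omega$ centered at $x$. Let $0<9\varepsilon<t<\operatorname{dist}(\Pi,\partial\Omega)$. Triangulate $\Pi$ so that each simplex has diameter less than $\varepsilon$, and each $f_i$ oscillates on it by less than $\sigma'\varepsilon$.

For a $q$-simplex $\tau$, choose $x_\tau\in\tau$ and put $\varepsilon_\tau=2(q+1)\varepsilon$. Define
$$g_\tau=\max_i\big(f_i-f_i(x_\tau)\big),\qquad O_\tau=\mathrm B_{t+\varepsilon_\tau}(x_\tau),$$
$$U_\tau=\big\{\xi\in O_\tau:\ g_\tau(\xi)<\sigma'(\varepsilon_\tau-|\xi-x_\tau|)\big\},$$
$$V_\tau=\big\{\xi\in O_\tau:\ g_\tau(\xi)<\sigma'(\varepsilon_\tau-\max\{|\xi-x_\tau|,t\})\big\}.$$
Then $\tau\subset U_\tau$. If $\tau'$ is a face of $\tau$, we have $U_{\tau'}\subset U_\tau$ and $V_{\tau'}\subset V_\tau$. By Lemma 5.4, $V_\tau\to U_\tau$ is a weak homotopy equivalence.

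By induction on the skeleta, we construct a homotopy of the inclusion of $\Pi$ that maps $\tau\times[0,1]$ into $U_\tau$ and $\tau\times\{1\}$ into $V_\tau$. Indeed, the map already given on $(\tau\times\{0\})\cup(\partial\tau\times[0,1])$ is a cell in $U_\tau$ with boundary in $V_\tau$. It can be deformed into $V_\tau$ relative to its boundary, and this provides the extension.

Since $\varepsilon_\tau\le8\varepsilon$, the final map $T:\Pi\to\mathbb R^n$ satisfies
$$|T\xi-\xi|\le t+9\varepsilon,\qquad f(T\xi)\le f(\xi)-\sigma'(t-9\varepsilon)e.\tag{7}$$
Here $t$ and $\varepsilon/t$ are arbitrarily small. Remark 2.5 and Lemma 2.4 give $|df|(x)\ge\sigma'$. □

## 6. A Counterexample in Dimension Eight

This section shows that Theorem 5.1 needs a bound on the dimension.

**Theorem 6.1.** *Let $n\ge8$ and $m\ge2$. There are a continuous $f:\mathbb R^n\to\mathbb R^m$ and a critical point $x_0$ of $f$ such that, on a neighborhood of $x_0$,*
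$$|d(\lambda\cdot f)|\ge1\quad\text{for all }\lambda\in\Sigma,\qquad |df_J|\ge1\quad\text{for all nonempty }J\subsetneq\{1,\dots,m\}.$$

The function will have the form $v(w)+u(z)e$, with $z\in\mathbb R^5$ and $w\in\mathbb R^3$. We use the maximum norm on $\mathbb R^5$, the Euclidean norm on $\mathbb R^3$, and the larger of the two on the product.

Mazur [13] constructed a compact contractible piecewise linear $4$-manifold whose double is $S^4$ and whose boundary, a homology sphere, is not simply connected. Remove an open $3$-simplex from this boundary. We obtain a polyhedron $K\subset S^4$ which has the homology of a point but is not contractible. Its suspension is simply connected and has the homology of a point, so the suspension is contractible.

Realize $K$ as a full subcomplex of a triangulation of $\partial[-1,1]^5$. Put $\Gamma=\mathbb R_+K$ and $\Gamma_r=\{z\in\Gamma:|z|\le r\}$. Each $z\in\mathbb R^5$ is a nonnegative combination of the vertices of a simplex. Write $z=z^-+z^+$, where $z^-$ collects the terms from vertices of $K$. Both parts depend continuously on $z$, with $z^-\in\Gamma$ and $|z|=|z^-|+|z^+|$. Define
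$$u(z)=|z^+|-|z^-|.$$

**Lemma 6.2.** *One has $|du|(z)\ge1$ for $z\ne0$, and $|du|(0)=0$.*

*Proof.* Near a point $z\ne0$, shrink $z^+$ at unit speed and, once it vanishes, dilate $z^-$ at unit speed. For small times this deformation is continuous, and it decreases $u$ at rate one.

Suppose that $\mathcal H$ is a deformation at $0$ with positive rate, and take $r,t>0$ small. Then $\mathcal H$ maps both $rK\times[0,t]$ and $\Gamma_r\times\{t\}$ into $\{u<0\}$. Hence $rK$ is contractible within $\{u<0\}$. But $z\mapsto rz^-/|z^-|$ retracts this set onto $rK$, a contradiction. □

We say that $g:\mathbb R^3\to\mathbb R^p$ *descends at rate $c$ at $w$* if there are points $w'\ne w$, arbitrarily close to $w$, with $g(w')\le g(w)-c|w'-w|e$. No continuous choice of $w'$ is required. The next lemma shows that adding $u$ turns such descent into a deformation.

**Lemma 6.3.** *Let $g:\mathbb R^3\to\mathbb R^p$ be continuous, and suppose that it descends at rate $1$ at every point of an open set $G$. Then $\hat g(z,w)=g(w)+u(z)e$ satisfies $|d\hat g|\ge1/3$ on $\mathbb R^5\times G$.*

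*Proof.* By Lemma 6.2, we need only consider a point $(0,w_0)$. Take a closed cube $\Pi\subset G$ centered at $w_0$, and let $0<5t<\operatorname{dist}(\Pi,\mathbb R^3\setminus G)$.

For $w\in\Pi$, let $O_w$ be the component containing $w$ of the open set
$$\{w'\in\mathrm B_{5t}(w):\ g_i(w')<g_i(w)+t\text{ for all }i\}.$$
The set
$$\{w'\in O_w:\ |w'-w|\le4t,\ g(w')\le g(w)-|w'-w|e\}$$
is nonempty and compact. A minimum point of $g_1$ on it has distance $4t$ from $w$, since otherwise one could descend further. So there is a path $\gamma_w$ in $O_w$ from $w$ to a point where $g\le g(w)-4te$.

Triangulate $\Pi$ so that the diameter of each simplex, and the oscillation of each $g_i$ on it, are less than $t$. Form $\hat\Pi$ by attaching an abstract segment at each vertex. Let $\gamma:\hat\Pi\to\mathbb R^3$ be the identity on $\Pi$, and $\gamma_w$ on the segment attached at $w$.

For a simplex $\tau$, let $\hat\tau$ be its union with the segments at its vertices, and let $F_\tau$ be the set of their free ends. Put
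$$E_\tau=(5tK\times\hat\tau)\cup(\Gamma_{5t}\times F_\tau).$$
Up to homotopy, $E_\tau$ is $K$ with one cone attached for each vertex of $\tau$. The first cone makes it contractible, and each further cone adds a suspension of $K$ as a wedge summand. Hence $E_\tau$ is contractible.

By induction on the simplices, the map $(z,w)\mapsto(5z,w)$ therefore extends from $tK\times\Pi$ to $\Gamma_t\times\Pi$, sending each $\Gamma_t\times\tau$ into $E_\tau$. Let $T$ be this extension followed by $\mathrm{id}\times\gamma$. For $z\in\Gamma$ with $|z|\ge t$, put $T(z,w)=(z+4tz/|z|,w)$.

The map $T:\Gamma\times\Pi\to\Gamma\times\mathbb R^3$ is continuous and moves points by at most $6t$. If $|z|\le t$, then $\hat g(z,w)\ge g(w)-te$, whereas both parts of $E_\tau$ give $\hat g(T(z,w))\le g(w)-3te$. If $|z|\ge t$, then $T$ decreases $\hat g$ by $4te$. In all cases,
$$\hat g\circ T\le\hat g-2te.$$

Remark 2.5 yields deformations satisfying (3), with $\sigma=1/3$, for initial points in $\Gamma\times\mathbb R^3$ near $(0,w_0)$. From a general initial point $(z,w)$, first shrink $z^+$ at unit speed, and then follow the deformation starting at $(z^-,w)$. Lemma 2.4 gives the conclusion. □

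**Lemma 6.4.** *For each $m\ge2$, there are a continuous $v:\mathbb R^3\to\mathbb R^m$, a point $w_0$ and an open neighborhood $G$ of $w_0$ such that:*

(a) $v(w_0)=0$, *and* $\max_iv_i\ge0$ *everywhere;*

(b) *each $\lambda\cdot v$ with $\lambda\in\Sigma$, and each $v_J$ with $J$ proper, descends at rate $1$ at every point of $G$.*

*Proof.* It suffices to obtain a common positive rate in (b), since $v$ can then be rescaled.

*Step 1. A Cantor set.* Put $k=m-1$, and let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Let $L:\mathbb R^k\to\mathbb R^m$ be the linear map sending the $i$-th basis vector to $me_i-e$. Then $L(-1,\dots,-1)=me_m-e$. The map $L$ is injective and its range is orthogonal to $e$. Hence $\max_i(Ls)_i\ge\beta|s|$ for some $\beta>0$, where $|s|$ is the Euclidean norm.

Let $D=\{-4,\dots,4\}^k$. For a sequence $a=(a_j)_{j\ge1}$ in $D$, define
$$s_l(a)=\sum_{j\ge l}4^{-j}a_j,\qquad Q(a)=\sum_{l\ge1}2^{-l-1}|s_l(a)|^2-|s_1(a)|^2,$$
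$$v(a)=Ls_1(a)+\kappa Q(a)e.$$
For small $\kappa>0$, we have $\max_iv_i\ge\beta|s_1|-\kappa|s_1|^2\ge0$.

Choose an integer $q>\max\{32,9^k\}$ and an injection $\iota:D\to\{0,\dots,q-2\}$. Put $x(a)=\sum_jq^{-j}\iota(a_j)$. The map $a\mapsto(x(a),0)$ identifies the sequences with a Cantor set $C\subset\mathbb R\times\mathbb R^2$. Let $w_0$ correspond to the zero sequence.

*Step 2. Shifts.* Suppose that no coordinate of $a_j$ equals $\pm4$. We may then add to $a_j$ any nonzero $b\in\{-1,0,1\}^k$. This moves $x$ by at most $q^{1-j}$ and changes $Q$ by $O(4^{-j})$. Decrease $\kappa$ so that $\kappa Q$ always changes by at most $4^{-j}/2$.

If $i\notin J$, choose $b$ with $Lb=me_i-e$. Every component of $v_J$ then decreases by at least $4^{-j}/2$.

For two opposite shifts $\pm b$, the average change of $v$ is
$$\kappa\Big(\sum_{l\le j}2^{-l-1}-1\Big)16^{-j}|b|^2e\le-\frac\kappa2\,16^{-j}e.$$
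So, for each $\lambda\in\Sigma$, one of them decreases $\lambda\cdot v$ by at least $\kappa16^{-j}/2$.

Letting $j\to\infty$, we obtain (b), with a uniform rate, at every sequence in which $\pm4$ never occurs.

*Step 3. Carries.* Suppose that $j\ge2$, that the $c$-th coordinate of $a_j$ is $\pm4$, and that the $c$-th coordinate of $a_{j-1}$ has absolute value less than $4$. Define $\hat a$ by replacing the former by $0$ and adding $\pm1$ to the latter, with the same sign.

Among the $s_l$, only $s_j$ changes. Up to sign, its $c$-th coordinate passes from $4^{-j}(4+r)$ to $4^{-j}r$, where $|r|\le4/3$. Thus
$$v(a)-v(\hat a)=\kappa(8+4r)32^{-j}e,\qquad 2\le8+4r\le14.\tag{8}$$

Call $\nu=(j,c,a_{j-1},a_j)$ the *type* of the carry. The difference $x(\hat a)-x(a)$ depends only on the type, and has absolute value at most $q^{2-j}$.

Choose circles in $\mathbb R^2$, one for each type, that pass through the origin and are otherwise disjoint. Let the circle of type $\nu$ have length at most $q^{-j}$. Parametrize it at constant speed by $\ell_\nu:[0,1]\to\mathbb R^2$, starting at the origin. For each carry, join $a$ to $\hat a$ by the arc
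$$\theta\longmapsto\big((1-\theta)x(a)+\theta x(\hat a),\ \ell_\nu(\theta)\big),$$
and extend $v$ along it affinely in $\theta$.

An interior point of an arc determines $\nu$ and $\theta$ through its second component, and then $a$ through its first. So $v$ is well defined on the union $W$ of $C$ and all the arcs.

For each $j$ there are finitely many types, and the arcs of one type form a compact set on which $v$ is continuous. As $j\to\infty$, the lengths of the arcs and the oscillations of $v$ on them tend to zero uniformly. Hence $W$ is compact and $v$ is continuous on $W$.

By (8), $v$ descends along every arc at rate at least $\kappa q^{-2}$, and $\max_iv_i\ge0$ on $W$. If $a_1=0$ and $\pm4$ occurs in $a$, its first occurrence provides an arc starting at $a$. Together with Step 2, this proves (b) on $W\cap G$, where
$$G=\mathbb R^3\setminus\{a\in C:\ a_1\ne0\}.$$

*Step 4. Extension.* Let $\tilde v$ be any continuous extension of $v$ to $\mathbb R^3$, and put $\varrho(w)=\operatorname{dist}(w,W)$. Define
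$$v_i(w)=\varrho(w)+\max\{\tilde v_i(w'):\ |w'-w|\le\varrho(w)\}.$$
This is again a continuous extension. When $w\notin W$ moves straight toward a nearest point of $W$, the balls in this formula decrease by inclusion. Every $v_i$ therefore decreases at rate at least one. This proves both (a) and (b) outside $W$. □

*Proof of Theorem 6.1.* For $n=8$, take $f(z,w)=v(w)+u(z)e$ and $x_0=(0,w_0)$. By Lemmas 6.3 and 6.4, all convex combinations and all proper subfamilies have slope at least $1/3$ on $\mathbb R^5\times G$.

Suppose that $\mathcal H$ is a deformation for $f$ at $x_0$ with rate $\sigma>0$, and let $\mathcal H_1$ be its $\mathbb R^5$-component. By Lemma 6.4(a),
$$u\big(\mathcal H_1((z,w_0),t)\big)\le\max_if_i\big(\mathcal H((z,w_0),t)\big)\le u(z)-\sigma t.$$
This contradicts Lemma 6.2, so $x_0$ is critical.

Passing to the Euclidean norm changes slopes by bounded factors, which we compensate by rescaling $f$. For $n>8$, add variables on which $f$ does not depend; this leaves all the slopes unchanged. □

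## 7. Other Order Cones

Now let $Y$ be a Banach space and $P\subset Y$ a closed convex cone. Let $e\in P\setminus(-P)$ and $P_0=e+P$. The slope $|d_{P_0}f|$ of [5] is given by Definition 2.1, with the order induced by $P$. Let $\Lambda$ be the set of continuous positive functionals $\ell$ with $\ell(e)=1$.

**Corollary 7.1.** *Suppose that $e\in\operatorname{int}P$, $n\le3$, and $f:\mathbb R^n\to Y$ is continuous. Then formula (1) holds for $|d_{P_0}f|$, with $\lambda$ ranging over the convex combinations of at most $n+1$ extreme points of $\Lambda$.*

*Proof.* The inequality $\le$ follows as in (2). For the converse, let $0<\sigma'<\sigma$ be smaller than the right-hand side. Choose a ball $\Omega$ about $x$ on which the scalar slopes have infimum greater than $\sigma$. Take $\Pi,t,\varepsilon$ as in the proof of Theorem 5.1, with $2t<\operatorname{dist}(\Pi,\partial\Omega)$.

The set $\Lambda$ is bounded and weak* compact. By the Krein–Milman theorem, its extreme points determine the order. Finitely many of them, $\ell_1,\dots,\ell_m$, approximate all the others within $\varepsilon$ on the compact set $f(\operatorname{cl}\Omega)$. The map $T$ of (7), constructed for $(\ell_i\circ f)_i$, therefore satisfies
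$$f(T\xi)\le f(\xi)-\big(\sigma'(t-9\varepsilon)-2\varepsilon\big)e.$$
Since $e\in\operatorname{int}P$, Lemma 2.4 and Remark 2.5 apply without change. □

For the cones of $L^p$ considered in [5], the multiplier rule can fail already in the plane.

**Example 7.2.** Give each integer $j\ge0$ the mass $2^{-j}$. Let $Y=L^p$, with $1\le p<\infty$, the usual cone and $e=1$. Define $f:\mathbb R^2\to Y$ by
$$f_0(x,y)=x,\qquad f_j(x,y)=\max\{-x-2|y|,\ 1+x-j|y|\}\quad(j\ge1).$$
Each $f_j$ has Lipschitz constant at most $j+3$, so $f$ is Lipschitz.

On the square $|x|,|y|<1/10$, consider the flow of the field $(-1,\phi(y))$, where $\phi(y)$ is $2Ny$ truncated to $[-1,1]$. For $1\le j\le N$, the first term of $f_j$ is active only where $|y|>1/(2N)$. Hence the flow decreases $f_0,\dots,f_N$ at rate at least one, with speed at most $\sqrt2$.

Every $\ell\in\Lambda$ gives a convex combination $\ell\circ f=\sum c_jf_j$ with $\sum jc_j<\infty$. Letting $N\to\infty$, we obtain $|d(\ell\circ f)|\ge1/\sqrt2$ on the square.

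Nevertheless the origin is critical. Suppose that $\mathcal H$ is a deformation with rate $\sigma>0$, and write $(x',y')=\mathcal H((0,y),t)$ for $y\ne0$. The component $f_0$ gives $x'\le-\sigma t$. The components with large $j$ give $-x'-2|y'|\le-\sigma t$. Thus $|y'|\ge\sigma t$, and by continuity in $t$ the sign of $y'$ is that of $y$. This contradicts the continuity of $\mathcal H$ at $y=0$.

Finally, the proof of Theorem 5.1 works in any dimension in which the conclusion of Lemma 5.3 holds. By Theorem 6.1, that conclusion fails in general for $n\ge8$. Whether formula (1) holds for all continuous functions when $4\le n\le7$ remains open.
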